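# The Number of Sequential Steps Needed to Extend Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a sequentially regular convex set, one step of Barbet's process gives a lower semi-continuous convex function a sequentially lower semi-continuous extension. We ask whether a fixed number of steps can replace regularity. If one step does not suffice for all such functions in a Hausdorff locally convex space, then no countable number of steps suffices in some subspace of countable dimension. For the space itself this alternative can fail. Assuming the continuum hypothesis, we construct for every countable ordinal $\alpha\ge1$ a separable reflexive locally convex space in which exactly $\alpha$ steps are needed.

**Keywords:** convex function, extension, sequential closure, continuum hypothesis.

**AMS Classification:** 46A55, 46A13, 54A20, 03E50.

## 1 Iterated sequential processes

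Throughout, $X$ is a real Hausdorff locally convex space, $C\subset X$ is nonempty and convex, and $f:C\to\mathbb R$ is convex. Let $f_0$ be $f$ on $C$ and $+\infty$ elsewhere. We define
$$f_{\beta+1}(x)=\inf\{\liminf f_\beta(x_j): x_j\to x\},\qquad f_\lambda=\inf_{\beta<\lambda}f_\beta\quad(\lambda\text{ limit}),$$
and $C_\beta=\{f_\beta<+\infty\}$. Then $f_1$ on $C_1$ is the function $\widehat f$ on $\widehat C$ of Barbet [2], for the class of all sequences.

The set $C$ is *sequentially regular* if some $c\in C$ satisfies $]x,c]\subset C$ for every limit $x$ of a sequence in $C$. In that case $f_1$ is sequentially lower semi-continuous (s.l.s.c.) on $C_1$ whenever $f$ is s.l.s.c. [2, Corollary 18]. We want to know how many steps are needed when nothing is assumed about the convex set $C$.

For $A\subset X$ let $A^{(0)}=A$, let $A^{(\beta+1)}$ be the set of limits of sequences in $A^{(\beta)}$, and take unions at limit ordinals. We write $[f<r]$ for $\{x\in C:f(x)<r\}$.

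**Proposition 1** *We have $f_\beta(x)=\inf\{r: x\in[f<r]^{(\beta)}\}$. If $f$ is lower semi-continuous (l.s.c.) on $C$, then $f_\beta$ is a real-valued convex extension of $f$ to $C_\beta$.*

**Proof.** By induction, $\{f_\beta<r\}\subset[f<r]^{(\beta)}\subset\{f_\beta\le r\}$, which gives the formula. If $f$ is l.s.c., the l.s.c. hull $\bar f$ of $f_0$ is convex and equals $f$ on $C$, so it never takes the value $-\infty$. We have $\bar f\le f_\beta\le f_0$. Convexity is preserved by each step [2, Proposition 9] and by decreasing limits. □

For $\beta\ge1$ we consider the following property of $X$:

$(\mathrm E_\beta)$ *for every convex $C\subset X$ and every l.s.c. convex $f:C\to\mathbb R$, the extension $f_\beta$ is s.l.s.c. on $C_\beta$.*

Its conclusion means that $f_{\beta+1}=f_\beta$ on $C_\beta$. We require $f$ to be l.s.c., rather than s.l.s.c., so that all the iterates extend $f$.

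**Proposition 2** *(i) If $A^{(\beta+1)}=A^{(\beta)}$ for every convex $A$, then $f_{\beta+1}=f_\beta$ for every convex $f$, and $(\mathrm E_\beta)$ holds.*

*(ii) If every convergent sequence spans a finite dimensional space, then $(\mathrm E_1)$ holds.*

**Proof.** (i) follows from Proposition 1. For (ii), let $f$ be l.s.c. and $x\in C_1$. Then $x$ is in the closure of a finite dimensional convex subset of $C$, so $]x,a]\subset C$ for some $a\in C$. Convexity of $\bar f$ gives $f_1(x)\le\liminf_{t\downarrow0}f((1-t)x+ta)\le\bar f(x)$. Thus $f_1=\bar f$ on $C_1$. □

In particular $(\mathrm E_{\omega_1})$ always holds, and $(\mathrm E_1)$ holds in metrizable spaces. We will show that no number of steps between these two can be the right one in a space of countable dimension (Theorem 5). Under the continuum hypothesis (CH), each of them is the right one in some reflexive space (Theorem 10). Only Section 4 uses CH.

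## 2 A lower bound in subspaces

In this section we assume that $(\mathrm E_1)$ fails in $X$. By Proposition 2, some null sequence spans an infinite dimensional space $M$. Its absolutely convex hull $B$ is bounded.

There are also a convex set $A$, points $x_{n,k}\in A$ and limits $x_n=\lim_kx_{n,k}$ such that $x=\lim x_n$ exists and is not in $A^{(1)}$. Put $u_{n,k}=x_{n,k}-x_n$. Then:

(1) *there is no null sequence of convex combinations $\sum_{n,k}\lambda^j_{n,k}u_{n,k}$ such that $\lim_j\sum_k\lambda^j_{n,k}=0$ for every $n$.*

Otherwise $\sum\lambda^j_{n,k}x_{n,k}$ would converge to $x$, by local convexity.

Let $\Sigma$ be the tree of finite sequences of positive integers. We write $sk$ for $s$ followed by $k$, $t^-$ for the predecessor of $t$, and $[t]$ for the set of extensions of $t$, including $t$. Fix an injection $s\mapsto n(s)$ of $\Sigma$ into $\mathbb N$, and enumerate the nonempty nodes as $t_1,t_2,\dots$

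**Proposition 3** *There are vectors $e_t$ and continuous linear functionals $\psi_t$ $(t\ne\emptyset)$, forming a biorthogonal system, such that*
$$e_{t_m}\in n\,u_{n,k}+2^{-m}B,\qquad\text{with }n=n(t_m^-)\text{ and some }k\ge m.$$
*If $X$ has countable dimension, $Y=\operatorname{span}\{e_t\}$ can be made closed.*

**Proof.** We also construct increasing finite sets $\Psi_m$ of continuous functionals, linearly independent on $M$, starting with $\Psi_0=\emptyset$. At step $m$, choose a finite dimensional space $F_m$ containing $Y_m=\operatorname{span}\{e_{t_i}:i<m\}$. If $X$ has countable dimension, we arrange that the $F_m$ cover $X$.

Take functionals $\chi_1,\dots,\chi_p$ on $F_m$ with common kernel $Y_m$, and let $\chi_0=0$ on $F_m$. Choose $w_0,\dots,w_p\in M$, annihilated by $\Psi_{m-1}$ and independent modulo $F_m$. Extend each $\chi_i$ continuously to $X$ so that it is $1$ at $w_i$ and $0$ at the other $w_j$. Then $\Psi_m=\Psi_{m-1}\cup\{\chi_0,\dots,\chi_p\}$ is independent on $M$, so it maps $2^{-m}B$ onto a neighbourhood of $0$ in $\mathbb R^{\Psi_m}$.

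Since $u_{n,k}\to0$ as $k\to\infty$, we can choose $e_{t_m}$ of the required form so that $\chi_0(e_{t_m})>0$ and all other members of $\Psi_m$ vanish at $e_{t_m}$. Put $\psi_{t_m}=\chi_0/\chi_0(e_{t_m})$. The resulting system is biorthogonal. The functionals $\chi_1,\dots,\chi_p$ of step $m$ vanish on $Y$, so $cl(Y)\cap F_m\subset Y$. □

Put $x_\emptyset=0$ and $x_{sk}=x_s+e_{sk}$; then $x_{sk}\to x_s$ as $k\to\infty$. For a finitely supported probability $\nu$ on $\Sigma$ we set
$$x(\nu)=\sum_t\nu(t)x_t=\sum_{t\neq\emptyset}\nu([t])\,e_t.$$
With the convention $\psi_\emptyset\equiv1$, the set of these points is described in $Y$ by the inequalities $\psi_t\ge0$ and $\psi_s\ge\sum_{k\le N}\psi_{sk}$. It is therefore closed in $Y$.

For $D\subset\Sigma$ let $D'=D\cup\{s: sk\in D\text{ for infinitely many }k\}$. We denote the iterates of this operation by $D^\beta$, with unions at limit ordinals.

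**Proposition 4** *If $x(\nu_j)\to x(\nu)$, then $\nu(D')\ge\limsup\nu_j(D)$.*

**Proof.** Put
$$\sigma_j=\sum_{t\ne\emptyset}n(t^-)\nu_j([t])=\sum_sn(s)\,\nu_j([s]\setminus\{s\}).$$
Up to an element of $B$, the point $x(\nu_j)$ is a nonnegative combination of the $u_{n,k}$ with total weight $\sigma_j$, and the weight of row $n$ is at most $n$. If $\sigma_j\to\infty$ along a subsequence, division by $\sigma_j$ contradicts (1). So $\sigma=\sup\sigma_j$ is finite.

Let $F=\operatorname{supp}\nu\setminus D'$, and put $U_s=\{s\}\cup\bigcup_{k>N}[sk]$ for $s\in F$. For large $N$ these sets are disjoint, and $U_s\cap D\subset\bigcup_{k>N}([sk]\setminus\{sk\})$. Hence
$$\nu_j(U_s\cap D)\le\sigma/\min_{k>N}n(sk).$$
Moreover $\nu_j(U_s)=(\psi_s-\sum_{k\le N}\psi_{sk})(x(\nu_j))$ tends to $\nu(U_s)\ge\nu(s)$. Summing over $F$ and letting $N\to\infty$, we get $\liminf\nu_j(\Sigma\setminus D)\ge\nu(F)=1-\nu(D')$. □

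**Theorem 5** *If $(\mathrm E_1)$ fails in $X$, then $X$ has a subspace $Y$ of countable dimension in which $(\mathrm E_\beta)$ fails for every $1\le\beta<\omega_1$. The failures are witnessed by continuous affine functions with values in $[0,1]$. If $X$ has countable dimension, all these properties fail in $X$ itself.*

**Proof.** For each $\beta<\omega_1$ there is a set $D_\beta\subset\Sigma$, whose members begin with an odd integer, such that $\emptyset\in D_\beta^{\beta+1}\setminus D_\beta^\beta$. For $\beta=0$ take the odd nodes of length one. For $\beta>0$ choose a nondecreasing sequence $(\beta_k)$ with $\sup(\beta_k+1)=\beta$, and place a copy of $D_{\beta_k}$ in $[k]$ for each odd $k$. The node $k$ then enters at step $\beta_k+1$, so the root enters at step $\beta+1$.

Fix $\beta\ge1$ and put $D=D_\beta$. Let $L$ be the set of even nodes of length one. On $C=\operatorname{conv}\{x_t:t\in D\cup L\}$ define $f(x(\nu))=\nu(L)$. Then
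$$f=\sum_{k\text{ even}}\psi_k=1-\sum_{k\text{ odd}}\psi_k.$$
Both sums are l.s.c. on $C$, so $f$ is continuous.

We compute the iterates in $Y$. Since $x_{2k}\to0$, we have $f_\beta(0)\le1$. By Proposition 4 and induction,
$$[f<r]^{(\beta)}\subset\{x(\nu):\nu(D^\beta)\ge1-r\}.$$
For $r<1$ this set does not contain $0=x_\emptyset$, so $f_\beta(0)=1$. On the other hand $\emptyset\in D^{\beta+1}$ gives $0\in\{x_t:t\in D\}^{(\beta+1)}$, so $f_{\beta+1}(0)=0$. Thus $(\mathrm E_\beta)$ fails in $Y$.

If $Y$ is closed, the iterates in $Y$ and in $X$ are the same. □

Slow convex sets were known in particular spaces. See Klee [5] for the algebraic closure and [3] for the finest locally convex topology. Extending work of Silber [9], Ostrovskii [6] showed that every countable successor ordinal is the order of a convex set, for weak* derived sets, in the dual of each non-reflexive Banach space. Our vectors $x_t$ are modelled on his, and the operation $D\mapsto D'$ comes from the space $S_\omega$ of [1].

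## 3 Completions along sequences

We now prepare the examples. The plan is to add limits which shorten the process for one convex set at a time, while certain subspaces $G_n$ remain slow. Fix a countable ordinal $\alpha\ge2$ and ordinals $\delta_n\ge1$ with $\sup_n(\delta_n+1)=\alpha$.

A *system* is a vector space $V$ covered by a countable family of subspaces, called *blocks*. Each block carries the topology of a separable Hilbert space, and any two blocks are closed topological subspaces of a third.

A sequence *converges in $V$* if it lies and converges in some block. We write $A^\beta(V)$ for the corresponding iterated sets of limits. An *operator* is a linear map from $V$ to a Hilbert space which is continuous on each block. A system $V'$ *extends* $V$ if $V$ is a subspace of $V'$ and the blocks of $V$ are blocks of $V'$.

Let $Z$ and $Z_{n,i}$ $(n,i\in\mathbb N)$ be copies of $\ell_2$. All our systems will extend the algebraic direct sum
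$$V_*=Z\oplus\mathbb Re\oplus\bigoplus_nG_n,\qquad G_n=\bigoplus_iZ_{n,i},$$
whose blocks are the spaces $Z\oplus\mathbb Re\oplus\bigoplus_{n,i\le k}Z_{n,i}$. Note that $G_n^\beta(V_*)=G_n$ for all $\beta$.

A *profile* is a finite, possibly empty, family $p=(\beta_m)_{m\in F}$ with $\beta_m<\delta_m$. A *$p$-tuple* of $V$ is a family $(g_m)_{m\in F}$ with $g_m\in G_m^{\beta_m}(V)$. The sums of $p$-tuples form a subspace $G_p(V)$.

We say that $V$ is *good* if, for each block $H$ and each profile $p$, one block contains all entries of all $p$-tuples with sum in $H$. Clearly $V_*$ is good. An extension $V\subset V'$ of good systems is *admissible* if:

(A1) $G_n^\beta(V')\cap V=G_n^\beta(V)$ for all $n$ and all $\beta\le\delta_n$;

(A2) a tuple of $V'$ with sum in $V$ has all its entries in $V$;

(A3) for each block $H'$ of $V'$, the space $H'\cap V$ has at most countable dimension modulo some block of $V$.

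Admissibility is transitive.

**Proposition 6** *Let $(V_\xi)_{\xi<\lambda}$ be a chain of admissible extensions, and let $V$ be its union, equipped with all their blocks. Then (A1)–(A3) hold for each pair $V_\xi\subset V$. If $\lambda$ is countable, $V$ is a good system.*

**Proof.** We prove (A1) by induction on $\beta$, for all $\xi$ at once. Limit steps are immediate. A point $x\in G_n^{\beta+1}(V)\cap V_\xi$ is the limit of a sequence from $G_n^\beta(V)$ in a block of some $V_\zeta$, $\zeta\ge\xi$. By induction this sequence lies in $G_n^\beta(V_\zeta)$. Hence $x\in G_n^{\beta+1}(V_\zeta)\cap V_\xi=G_n^{\beta+1}(V_\xi)$.

Every tuple of $V$ is now a tuple of some $V_\zeta$, which gives (A2). Condition (A3) is clear. By (A1) and (A2), a tuple with sum in a block of $V_\xi$ is a tuple of $V_\xi$, which gives goodness. □

For $\gamma\le\delta_n$, let $\mathcal L_{n,\gamma}(V)$ be the family of subspaces $H+G_p(V)$, where $H$ is a block and $p$ is a profile such that $\beta_n<\gamma$ if $n\in F$. This family is countable and directed, and contains the blocks.

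A linearly independent sequence is *free* over such a family if its span meets each member in a finite dimensional space. Freeness is preserved by passing to subsequences and by rescaling the terms. A set contained in no member contains a free sequence: choose points $a_i$ in it and an increasing cofinal sequence of members $L_i$ with $a_i\in L_{i+1}\setminus L_i$. Likewise, a sequence contained in no member has a free subsequence.

We can now describe the basic construction. Let $V$ be good and let $(w_i)$ be free over $\mathcal L_{n,\gamma}(V)$. **If $\gamma<\delta_n$, we require that $w_i\in G_n^\gamma(V)$.** Let $M_1\subset M_2\subset\cdots$ be sets with union $\mathbb N$, and put $W_k=\ell_2(M_k)$ and $W=\bigcup W_k$.

Identify $w_i$ with the $i$-th unit vector of $W$, and form the amalgamated sum
$$V'=V+W,\qquad V\cap W=S:=\operatorname{span}\{w_i\}.$$
Its blocks are the blocks $H$ of $V$ and the spaces $H+W_k$, topologized as quotients of $H\oplus W_k$. We call $V'$ the *completion along $(w_i)$*. Unless stated otherwise we take all $M_k=\mathbb N$.

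**Proposition 7** *The completion $V'$ is a good system, admissible over $V$. Moreover:*

*(i) For $\beta\le\delta_m$ we have $G_m^\beta(V')=G_m^\beta(V)$, except when $m=n$ and $\beta>\gamma$. In that case $G_n^\beta(V')=G_n^\beta(V)+W$.*

*(ii) Every operator $T$ on $V$ with $\sum\|Tw_i\|<\infty$ extends to $V'$.*

*(iii) If $\gamma<\delta_n$ and $q\ne n$, every sequence free over $\mathcal L_{q,\eta}(V)$ is free over $\mathcal L_{q,\eta}(V')$.*

**Proof.** By freeness, the quotient map $H\oplus W_k\to H+W_k$ has finite dimensional kernel. It therefore maps closed subspaces onto closed subspaces, and the open mapping theorem shows that $V'$ is a system. For (ii), put $T(v+\sum c_iw_i)=Tv+\sum c_iTw_i$.

Let $p$ be a profile allowed in $\mathcal L_{n,\gamma}(V)$. If $h+w\in G_p(V)$ with $h\in H$ and $w\in W$, then $w$ belongs to the finite dimensional space $S\cap(H+G_p(V))$. Hence

(2) *$G_p(V)\cap(H+W)$ lies in a block of $V$.*

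By induction on $\beta$, this proves (i) when $m\ne n$ or $\beta\le\gamma$.

Next, let $U$ be a subspace with $S\subset U\subset V$. Then
$$(U+W)\cap V=U,\qquad (U+W)\cap(H+W_k)=(U\cap H)+W_k,$$
and the closure of the last space is $cl(U\cap H)+W_k$. Since $S\cap W_k$ is dense in $W_k$, we obtain
$$U^1(V')=(U+W)^1(V')=U^1(V)+W.$$
If $\gamma<\delta_n$, we apply this to $U=G_n^\beta(V)$ for $\beta\ge\gamma$. This completes (i) and gives (A1).

At most one entry of a tuple of $V'$ can lie outside $V$, which gives (A2). Condition (A3) follows from $(H+W_k)\cap V\subset H+S$.

For goodness, consider tuples with $\sum g_m=h+w$, where $h\in H$ and $w\in W_k$. If $\gamma=\delta_n$, they are tuples of $V$, and we use (2) and the goodness of $V$. If $\gamma<\delta_n$, we may enlarge the profile so that $n\in F$ and $\beta_n\ge\gamma$. Then
$$g_n-w\in V\cap(G_n^{\beta_n}(V)+W)=G_n^{\beta_n}(V).$$
Replacing $g_n$ by $g_n-w$ gives a tuple of $V$ with sum in $H$. Its entries lie in a fixed block $H^*$, so the original entries lie in $H^*+W_k$.

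Finally, in the situation of (iii), every member of $\mathcal L_{q,\eta}(V')$ is contained in $L+W$ for some $L\in\mathcal L_{q,\eta}(V)$ containing $S$. Since $(L+W)\cap V=L$, freeness is preserved. □

In the next two propositions, $V$ is good and $\mathcal T$ is a countable family of operators on $V$. Any sequence $(g_i)$ can be multiplied by small $\epsilon_i>0$ so that $\sum\epsilon_i\|Tg_i\|<\infty$ for all $T\in\mathcal T$. We keep the same letters for the extended operators.

**Proposition 8** *Let $(g_i)$ be a sequence in $G_m^\beta(V)$, where $\beta<\delta_m$. There is an admissible extension, to which $\mathcal T$ extends, in which a subsequence of $(g_i)$ lies in a block. Freeness over $\mathcal L_{n,\gamma}$ is preserved for every $n\ne m$.*

**Proof.** We may assume that $(g_i)$ lies in no block. Let $\eta\le\beta$ be the least ordinal such that $(g_i)$ lies in $H+G_m^\eta(V)$ for some block $H$. Write $g_i=h_i+g_i'$ accordingly.

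Suppose that $(g_i')$ lies in a member of $\mathcal L_{m,\eta}(V)$. Let $g_i''$ be the $m$-th entry in a corresponding decomposition of $g'_i$, or $0$ if there is no such entry. By goodness, $(g_i'-g_i'')$ lies in a block. This contradicts either the minimality of $\eta$ or our assumption.

So $(g_i')$ has a subsequence free over $\mathcal L_{m,\eta}(V)$. Complete along sufficiently small multiples of its terms. The corresponding $g_i$ lie in the block $H+W$, and Proposition 7 gives the rest. □

**Proposition 9** *Let $A\subset V$ be convex and contained in no block. Assume that $0$ is in the closure of $A$ for the seminorms $\|T\cdot\|$, $T\in\mathcal T$. Then there is an admissible extension $V'$, to which $\mathcal T$ extends, such that $0\in A^\alpha(V')$.*

**Proof.** We first find $n$ such that $A$ lies in no member of $\mathcal L_{n,0}(V)$. If $A$ lies in no space $H+G_p(V)$, any $n$ will do. Otherwise write $a=h(a)+\sum_{m\in F}g_m(a)$ for $a\in A$, with a fixed block and a fixed profile. If $A$ also lies in a member of $\mathcal L_{m,0}(V)$, subtract the two decompositions. Goodness shows that $g_m(A)$ lies in a block. This cannot happen for all $m\in F$, since $A$ lies in no block.

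Fix such an $n$. We construct a chain of admissible extensions $V_\gamma$, $\gamma\le\delta_n$, starting with $V_0=V$ and extending $\mathcal T$, such that

(3) *the convex set $A_\gamma:=A^\gamma(V_\gamma)$ lies in no member of $\mathcal L_{n,\gamma}(V_\gamma)$.*

*Limit steps.* We take the union. A member of $\mathcal L_{n,\gamma}(V_\gamma)$ involves a block of some $V_\zeta$ with $\zeta<\gamma$, and we may assume $\beta_n<\zeta$ if $n\in F$. By (A1) and (A2), it meets $V_\zeta$ in a member of $\mathcal L_{n,\zeta}(V_\zeta)$. Hence it does not contain $A_\zeta$, which is a subset of $A_\gamma$.

*Successor steps.* If $A_\gamma$ lies in no member of $\mathcal L_{n,\gamma+1}(V_\gamma)$, put $V_{\gamma+1}=V_\gamma$. Otherwise every $a\in A_\gamma$ can be written
$$a=h(a)+g(a)+\sum_{m\in F}g_m(a),\qquad g(a)\in G_n^\gamma(V_\gamma),$$
with a fixed block and a fixed profile such that $n\notin F$. The points $a-g(a)$ lie in one member of $\mathcal L_{n,\gamma}(V_\gamma)$. By (3) we can therefore choose $a_i\in A_\gamma$ such that the sequence $g_i=g(a_i)$ is free over this family.

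Apply Proposition 8 to $(g_m(a_i))_i$ for each $m\in F$ in turn. After passing to a subsequence, we get an admissible extension $\widetilde V$ in which the points $h_i=a_i-g_i$ lie in a block $H$. The sequence $(g_i)$ is still free over $\mathcal L_{n,\gamma}(\widetilde V)$.

Choose $\epsilon_i>0$ so small that $\sum\epsilon_i(1+\|h_i\|+\|Tg_i\|)<\infty$ for all $T\in\mathcal T$, and that $\sum\epsilon_i(1+\|h_i\|)<\infty$. Partition $\mathbb N$ into infinite sets $N_k$. Let $V_{\gamma+1}$ be the completion of $\widetilde V$ along $w_i=\epsilon_ig_i$, with $M_k=N_1\cup\dots\cup N_k$. With $c_i=2^{-i}\epsilon_i$, the point
$$z_k=\Big(\sum_{i\in N_k}c_i\Big)^{-1}\sum_{i\in N_k}(c_ih_i+2^{-i}w_i)$$
is a limit in $H+W_k$ of convex combinations of the $a_i$. So $z_k\in A_{\gamma+1}$.

By Proposition 7(i), each member of $\mathcal L_{n,\gamma+1}(V_{\gamma+1})$ lies in some $\widetilde V+W_k$. This space does not contain $z_{k+1}$, whose component in $W$ has infinitely many nonzero coordinates outside $M_k$. Thus (3) holds for $\gamma+1$.

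*The last step.* List $\mathcal T$ as $T_1,T_2,\dots$ Given $i$ and $L\in\mathcal L_{n,\delta_n}(V_{\delta_n})$, choose $y\in A$ with $\|T_jy\|<4^{-i}$ for $j\le i$. By (3), choose $z\in A_{\delta_n}\setminus L$. The segment $[y,z]$ meets $L$ in at most one point, so it contains a point outside $L$ satisfying the same inequalities as $y$.

We can therefore choose a sequence $(a_i)$ in $A_{\delta_n}$, free over $\mathcal L_{n,\delta_n}(V_{\delta_n})$, with $\|T_ja_i\|<4^{-i}$ for $j\le i$. Let $V'$ be the completion along $w_i=2^ia_i$, taking $\gamma=\delta_n$. The operators extend by Proposition 7(ii), and $a_i=2^{-i}w_i\to0$ in $V'$. Hence $0\in A^{\delta_n+1}(V')\subset A^\alpha(V')$. □

## 4 Extensions in a prescribed number of steps

We now apply Proposition 9 to all the countably generated convex sets in turn.

**Theorem 10** *Assume CH and let $1\le\alpha<\omega_1$. There is a separable reflexive locally convex space $X$, in which every bounded set lies in a complemented subspace isomorphic to $\ell_2$, with the following properties.*

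*(i) $A^{(\alpha+1)}=A^{(\alpha)}$ for every convex $A\subset X$. Hence $f_{\alpha+1}=f_\alpha$ for every convex function $f$.*

*(ii) For each $1\le\beta<\alpha$ there are a linear subspace $G$ with $G^{(\beta+1)}\ne G^{(\beta)}$, and a l.s.c. affine function $f:C\to[0,1]$ such that $f_\beta$ is not s.l.s.c. on $C_\beta$.*

*Thus, for $\beta\ge1$, property $(\mathrm E_\beta)$ holds in $X$ if and only if $\beta\ge\alpha$.*

**Proof.** For $\alpha=1$ take $\ell_2$. Let $\alpha\ge2$.

*Construction.* Let $P:V_*\to Z$ be the projection which vanishes on the other summands. By (A3), $G_n$ lies in no block of any admissible extension of $V_*$. So we can apply Proposition 9 successively to the sets $G_n-e$, with $\mathcal T=\{P\}$. The union is a good system $X_0$ such that $e\in G_n^\alpha(X_0)$ for all $n$. Put $\mathcal T_0=\{P\}$.

We continue with a chain of admissible extensions $X_\xi$, $\xi<\omega_1$, carrying countable families of operators $\mathcal T_\xi$. Every operator, once introduced, is extended at all later stages. At limit stages we take unions.

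At stage $\xi$ we are given a nonempty countable set $B_\xi\subset X_\xi$. By CH each system has only $\aleph_1$ countable subsets. The usual bookkeeping therefore ensures that every nonempty countable subset of $X=\bigcup X_\xi$ occurs as some $B_\xi$.

If Proposition 9 applies to $\operatorname{conv}B_\xi$ and $\mathcal T_\xi$, it provides $X_{\xi+1}$. Otherwise we put $X_{\xi+1}=X_\xi$. We then add the following operators:

- for each block $H$ of $X_{\xi+1}$, a projection onto $H$;
- if $B_\xi$ lies in no block of $X_{\xi+1}$, a real-valued operator unbounded on $B_\xi$.

Both are obtained by successive extensions along an increasing cofinal sequence of blocks $H_i$. For the second, arrange that there are points $b_i\in B_\xi\cap(H_{i+1}\setminus H_i)$, and prescribe the value $i$ at $b_i$.

Give $X$ the finest locally convex topology for which the inclusions of all blocks are continuous. All the operators we introduced are then continuous on $X$.

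*The topology of $X$.* The projections show that $X$ is Hausdorff and that each block, with its own topology, is a complemented subspace. The unbounded functionals show that every countable bounded set lies in a block. So a sequence converges in $X$ exactly when it converges in a block.

Every point added by a completion is a limit of earlier points. Hence $V_*$ is dense and $X$ is separable.

Suppose that a bounded set $B$ lies in no block. Its span then has infinite dimension modulo every block. Choose inductively ordinals $\xi_1<\xi_2<\cdots$ and countable sets $R_j\subset B$ such that:

- the span of $R_j$ has infinite dimension modulo every block of $X_{\xi_j}$;
- $R_j$ lies in a block $H_j$ of $X_{\xi_{j+1}}$.

Let $\xi=\sup\xi_j$, and let $H$ be a block containing $\bigcup R_j$. By (A3), $H\cap X_\xi$ has at most countable dimension modulo a block $H^*$ of some $X_{\xi_j}$. The Hilbert space $(H\cap H_j)/(H\cap H_j\cap H^*)$ then has at most countable algebraic dimension, so it is finite dimensional. This contradicts the choice of $R_j$.

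Thus every bounded set lies in a block and is relatively weakly compact. As an inductive limit of Hilbert spaces, $X$ is barrelled. Hence it is reflexive.

*Proof of (i).* Let $A$ be convex and $x\in A^{(\alpha+1)}$. By translation we may assume $x=0$. An induction on the number of steps shows that $0$ is in the closure of a countable subset of $A$, say $B_\xi$.

If $B_\xi$ lies in a block, then $0\in A^{(1)}$, because blocks are closed and metrizable. Otherwise, since the operators in $\mathcal T_\xi$ are continuous on $X$, Proposition 9 was applied at stage $\xi$. It gave $0\in A^{(\alpha)}$. The assertion about functions follows from Proposition 2.

*Proof of (ii).* Choose $n$ with $\beta\le\delta_n$, and put $G=G_n$. By Proposition 6, $G^{(\delta_n)}\cap V_*=G$. So $e\in G^{(\alpha)}\setminus G^{(\delta_n)}$, and the sets $G^{(\gamma)}$ cannot become constant at $\gamma=\beta$. Choose $v\in G^{(\beta+1)}\setminus G^{(\beta)}$. By continuity, $Pv=0$.

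For a nonnegative $y\in Z=\ell_2$ put $\theta(y)=\sum iy_i$, and define
$$C=\{y+\theta(y)v+g:\ y\in Z,\ y\ge0,\ \theta(y)\le1,\ g\in G\},\qquad f=\theta\circ P.$$
The set $C$ is convex, and $f$ is affine with values in $[0,1]$. It is l.s.c., being the supremum of its continuous partial sums. If $u_i$ is the $i$-th unit vector of $Z$, the points $u_i/i+v$ of $C$ converge to $v$. Hence $f_\beta(v)\le1$.

Let $0<r<1$. The continuous map $I-P$ fixes $v$ and sends $[f<r]$ into $G+[0,r]v$. Extracting convergent subsequences of scalars, we get by induction
$$(G+[0,r]v)^{(\beta)}\subset G^{(\beta)}+[0,r]v.$$
The right-hand side does not contain $v$. So $f_\beta(v)=1$ by Proposition 1. But $f=0$ on $G$ and $v\in G^{(\beta+1)}$, so $f_{\beta+1}(v)=0$. Thus $f_\beta$ is not s.l.s.c. at the point $v\in C_\beta$. □

For $\alpha\geq2$, these spaces show that Theorem 5 is sharp under CH. All their closed subspaces satisfy $(\mathrm E_\alpha)$, so $Y$ cannot in general be chosen closed. Conversely, Theorem 5 shows that their algebraic dimension $\aleph_1$ is the least possible.

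**Corollary 11** *Assume CH. For every $1\le\alpha\le\omega_1$ there is a Hausdorff locally convex space in which $\alpha$ is the least nonzero ordinal such that $(\mathrm E_\alpha)$ holds.*

**Proof.** For $\alpha<\omega_1$ use Theorem 10. For $\alpha=\omega_1$ apply Theorem 5 to the space constructed for $\alpha=2$. □

Earlier results on the number of steps needed throughout a locally convex space point the other way. By [6], in the weak* dual of a separable Banach space the bound over all convex sets is either at most $1$ or equal to $\omega_1$. Fremlin [4] proved the same alternative for arbitrary subsets of the spaces $C_p(K)$, with $K$ any topological space. We know of no earlier locally convex space with an intermediate bound for convex sets.

The corresponding question for arbitrary subsets of sequential topological groups is due to Nyikos. Shakhmatov and Shibakov [7] obtained groups of every order from $\diamondsuit$, and Shibakov [8] showed that consistently there is no intermediate order. The scheme of adding convergent sequences in $\omega_1$ stages, while preserving countably many commitments, is borrowed from constructions of that kind. Theorem 10 concerns convex sets only, and we do not claim that its spaces are sequential. We do not know whether CH can be removed from it.
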